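# MINIMAX REGRET FOR FACTORED DEC-POMDPS: DECENTRALIZED AND CENTRALIZED EXECUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies regret in factored Decentralized Partially Observable Markov Decision Processes (DEC-POMDPs). Each of $n$ agents has $A$ actions and an $\alpha$-weakly revealing local state, and has at most $d$ parents and $k$ ancestors in an influence graph. The previous upper bound over $T$ episodes scales as $n^2\alpha^{-2}A^{3(d+1)/2}\sqrt T$, and the previous lower bound as $\sqrt{A^{d+1}T}$. For $d\ge2$ and horizons of at least logarithmic length, we show that the minimax regret is $nk\,\alpha^{-1}\sqrt{A^{d+1}T}$, up to logarithms and polynomial factors in the horizon and the sizes of the local state and observation spaces. We also show that centralized execution lowers the minimax regret to $n\,\alpha^{-1}\sqrt{A^{d+1}T}$, even against the best centralized policy.

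## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning, agents are often trained on pooled data but must act on their own observations. The DEC-POMDP is the standard model for this setting. Without further structure, learning it takes exponentially many episodes in the number of agents.

The paper *Provable Learning for DEC-POMDPs: Factored Models and Memoryless Agents*, cited below as [FM], identifies a tractable subclass. Each agent has a hidden local state, driven by its own action and the actions of at most $d$ parents. With $S$ local states and $O$ local observations, Theorem 4.1 of [FM] bounds the regret by

$$\tilde{\mathcal O}\Big(\alpha^{-2}S^2OA^{d+1}\sqrt{T(S^2A^{d+1}+SO)}\Big).\tag{1}$$

This expression suppresses the horizon and a factor $n^2$ that appears in its proof. Theorem 4.2 of [FM] gives the lower bound $\Omega(\sqrt{A^{d+1}T})$. Two questions remain.

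**Cost of Local Learning:** The bounds differ by a factor $A^{d+1}/\alpha^2$. Moreover, the algorithm behind (1) runs $n$ rollouts per iteration, in which some agents act on simulated observations. The rewards lost in these rollouts are not counted in (1).

**Cost of Decentralized Execution:** The factor $n^2$ arises from allowing an error in any local model to harm every agent. The lower bound does not show whether this can be forced when in-degrees are bounded.

**Our Contribution:** We settle both questions in the parameters $n,k,A^{d+1},\alpha,T$, where $k\le n$ bounds the number of ancestors of an agent.

1. Under the assumptions of [FM], we improve (1) by a factor $\sqrt S A^{d+1}/\alpha$ and replace $n^2$ by $nk$ (Theorem 4.1). The algorithm runs one ordinary episode per iteration.
2. We prove a lower bound that matches in all five parameters simultaneously (Theorem 3.1). In particular, the factor $n^2$ is unavoidable even with in-degree two and binary local states.
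3. We prove that centralized execution removes the factor $k$, and that the resulting rate is optimal (Theorem 5.1 and Corollary 5.2).

The table omits logarithms and polynomial factors in $S$, $O$ and the horizon.

| | Upper bound | Lower bound |
|---|---|---|
| [FM], decentralized | $n^2\alpha^{-2}A^{3(d+1)/2}\sqrt T$ | $\sqrt{A^{d+1}T}$ |
| This paper, decentralized | $nk\,\alpha^{-1}\sqrt{A^{d+1}T}$ | $nk\,\alpha^{-1}\sqrt{A^{d+1}T}$ |
| This paper, centralized | $n\,\alpha^{-1}\sqrt{A^{d+1}T}$ | $n\,\alpha^{-1}\sqrt{A^{d+1}T}$ |

## 2 RELATED WORK

**Learning POMDPs** Jin et al. (2020) learn weakly revealing POMDPs through moment equations for the observable operators of Jaeger (2000). Liu et al. (2022) use optimistic maximum likelihood, and Chen et al. (2022) sharpen its analysis. Chen et al. (2023) prove single-agent upper and lower regret bounds that match in $\alpha$ and $T$, under a weaker revealing condition than ours. For fixed $S$ and $O$, their upper bound grows linearly in $A$, as does that of Tang et al. (2023). For one agent, our bound is smaller when $A$ is large compared with $SO$, but it is not smaller in every regime.

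**Learning DEC-POMDPs** The closest work is [FM], from which we take the model and the use of one confidence set per agent. Liu and Zhang (2023) obtain quasi-polynomial guarantees under information sharing. Jordan and Kamgarpour (2026) learn Nash equilibria under decoupled dynamics and filter stability. Arora (2026) studies policy regret against an adaptive opponent. Osband and Van Roy (2014) and Tian et al. (2020) treat fully observed factored models under central control.

**Techniques** Our operator telescoping follows Jin et al. (2020) and Liu et al. (2022). Testing a conditional mean by a difference of squared losses goes back to Antos et al. (2008). We also use the mixture argument of Blum and Kalai (1999), potential arguments from linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011), and the posterior sampling analysis of Russo and Van Roy (2014). We pass from Bayesian to worst-case regret as in Bubeck et al. (2015). The lower bound combines noisy combination locks (Liu et al., 2022; Chen et al., 2023) with the parity scheme from index coding (Birk and Kol, 1998).

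## 3 PROBLEM FORMULATION

### 3.1 Preliminary

**Factored Structure Model:** Agent $m\in[n]$ has at most $S$ states, $O$ observations and $A$ actions. A known directed graph, which may contain cycles, assigns it a parent set $\mathsf{pa}(m)$ of size at most $d$. Its *input* at step $h\in[H]$ is
$$u_{h,m}=(a_{h,j})_{j\in\mathsf{pa}(m)\cup\{m\}},$$
which takes $B_m\le B:=A^{d+1}$ values. Its local model $\theta_m=(\mu_m,\mathbb T_m,\mathbb O_m)$ generates
$$s_{1,m}\sim\mu_m,\qquad o_{h,m}\sim\mathbb O_{h,m}(\cdot\mid s_{h,m}),\qquad s_{h+1,m}\sim\mathbb T_{h,m}(\cdot\mid s_{h,m},u_{h,m}),$$
using noise that is independent across agents. The reward $r_{h,m}(o_{h,m})\in[0,1]$ is a known function of the observation. The true model is $\theta^*$.

Let $\overline{\mathsf{an}}(m)$ be the set of agents with a directed path to $m$, and $\overline{\mathsf{ch}}(m)$ the set of agents reachable from $m$. Both include $m$. We assume $|\overline{\mathsf{an}}(m)|\le k$ for all $m$, which is no restriction when $k=n$. Thus $\sum_m|\overline{\mathsf{ch}}(m)|\le nk$.

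**Policies:** A *decentralized* policy chooses $a_{h,m}$ from the history of agent $m$. A *centralized* policy chooses the joint action from all observations up to step $h$. We take policies to be deterministic. This loses nothing, because randomized policies are mixtures of deterministic ones and the learner may randomize. We write $\mathbb P^\pi_\theta$ for the law of the observations, $V^\pi(\theta)$ for the expected total reward, and $V^\pi=V^\pi(\theta^*)$.

**Weakly Revealing Condition:** We view kernels as column-stochastic matrices. As in the factored algorithm of [FM], the condition is imposed on each local emission.

**Assumption 3.1.** *Every $\mathbb O_{h,m}$ has full column rank and smallest singular value at least $\alpha\in(0,1]$.*

Let $\Theta_m$ be the compact set of local models satisfying this condition, and let $\Theta=\prod_m\Theta_m$.

**Learning Target:** Before episode $t$, the learner chooses a policy $\pi^t$ using all earlier data. Its regret is
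$$\mathrm{Regret}(T)=\sum_{t=1}^T(V^*-V^{\pi^t}),\qquad V^*=\max_\pi V^\pi .$$
Under decentralized execution, both $\pi^t$ and the maximum range over decentralized policies. Under centralized execution, both range over centralized policies. Let $\mathfrak R_{\rm dec}(T)$ and $\mathfrak R_{\rm cen}(T)$ be the corresponding minimax expected regrets over instances with parameters $(n,k,d,S,O,A,H,\alpha)$.

**Additional Notations:** Logarithms are natural, $\lesssim$ hides an absolute constant, and $\mathrm{TV}$ is total variation distance. Unmarked norms are Euclidean, $\mathbf e_o$ is a standard basis vector, and $\dagger$ denotes the pseudoinverse. For $\delta\in(0,1]$, put $\iota=\log(7nHOBT/\delta)$.

### 3.2 Hardness Result for Factored DEC-POMDP

**Theorem 3.1.** *Let $S,O,A\ge2$, $\alpha\le1/10$, $n\ge k\ge d+1$ and $H\ge12\log(k/\alpha)$. The following hold for every $T$.*

*(a) If $d\ge2$ and $k\ge8(d+1)$, then*
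$$\mathfrak R_{\rm dec}(T)\gtrsim\min\Big\{nT,\ \frac{nk}{(d+1)\alpha}\sqrt{A^{d+1}T}\Big\}.$$

*(b) For every $d\ge0$,*
$$\min\{\mathfrak R_{\rm dec}(T),\mathfrak R_{\rm cen}(T)\}\gtrsim\frac{n}{d+1}\min\Big\{T,\ \frac1\alpha\sqrt{A^{d+1}T}\Big\}.$$

The instance for (a) is a network in which a single parity bit is worth $\Omega(k)$ reward. The bit must cross at least one of $\Omega(k/d)$ unreliable relays. Each relay becomes slightly more reliable when a hidden password is played. Every unknown password therefore harms $\Omega(k)$ agents, while only one agent observes evidence about it. The proof is in Appendix A.

## 4 LEARNING DEC-POMDP WITH DECENTRALIZED EXECUTION

### 4.1 Local Moment Equations

Fix an agent and drop its index. Add steps $0$ and $H+1$, each with one state and one observation, and treat the input as constant at steps $0$ and $H$. Set $\mathbb O_0=\mathbb O_{H+1}=1$, $\mathbb T_0=\mu$ and $\mathbb T_H=\mathbf 1^\top$.

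**Definition 4.1.** *A cell is a triple $c=(h,o,u)$ consisting of a step $0\le h\le H$, an observation and an input. Let $u^t_h(o)$ be the input that $\pi^t$ would produce at step $h$ of episode $t$ if the agent's current observation were replaced by $o$. The cell is active in episode $t$ if $u_h^t(o)=u$.*

For each pair $(h,o)$, exactly one cell is active, and the learner can compute which. For a local model $\theta$, define
$$M_h^\theta(o,u)=\mathbb T^\theta_h(u)\,\mathrm{diag}\big(\mathbb O^\theta_h(o\mid\cdot)\big),\qquad \Psi_c^\theta=\Big[\,M_h^\theta(o,u)(\mathbb O_h^\theta)^\dagger,\ \ -(\mathbb O^\theta_{h+1})^\dagger\,\Big].$$
The likelihood of a local history through step $h$, given its inputs, is $\mathbf 1^\top M^\theta_h\cdots M^\theta_0$.

We also need a forecaster. Put the uniform prior on the product of simplices consisting of all local models, revealing or not. Let $\hat q_{t,h}$ be the posterior predictive law of $o_h^t$, given the agent's observations and inputs in earlier episodes and earlier steps. Let $\hat q^{\,o}_{t,h+1}$ be the forecast that would follow if $(o_h^t,u_h^t)$ were $(o,u_h^t(o))$. For an active cell, define the stacked vectors
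$$x_{t,c}=\big(\mathbf e_{o_h^t},\ \mathbf 1\{o_h^t=o\}\,\mathbf e_{o_{h+1}^t}\big),\qquad z_{t,c}=\big(\hat q_{t,h},\ \hat q_{t,h}(o)\,\hat q^{\,o}_{t,h+1}\big).\tag{2}$$
For an inactive cell, both are zero. Under the true model, the residual $\Psi_c^{\theta^*}x_{t,c}$ has conditional mean zero.

### 4.2 Achieving the Minimax Regret

**Algorithm Description:** Each episode of Algorithm 1 has three steps.

- *Update policy and parameters (Line 3):* Choose the most optimistic model and decentralized policy.
- *Collect a trajectory (Line 4):* Run that policy once.
- *Update confidence sets (Line 5):* Discard a local model if, in some cell, the forecaster predicts its residuals substantially better than zero does. With $\beta=8S\iota/\alpha^2$, set

$$\mathcal L_{t,c}(\Psi)=\sum_{j<t}\Big(\|\Psi x_{j,c}\|^2-\|\Psi(x_{j,c}-z_{j,c})\|^2\Big),$$
$$\mathcal C_m^t=\big\{\theta\in\Theta_m:\ \mathcal L_{t,c}(\Psi^\theta_c)\le\beta\text{ for every cell $c$ of agent }m\big\}.\tag{3}$$

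**Technical Challenge and Insights:** A likelihood confidence set has radius of order $B$. A candidate model can spend this entire radius on any one cell, and different candidates can choose different cells. In (3), the slack in a cell is instead governed by the forecaster's error in that cell. There is only one forecaster, so these errors add up to order $B$ over all cells together. Separately, Lemma B.2 shows that local errors can be measured with every other agent following its true model. This removes the need for simulated rollouts.

---

**Algorithm 1** Optimism with Cellwise Tests

1. **Initialize** $\mathcal C_m^1=\Theta_m$ for all $m$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Choose $(\theta^t,\pi^t)$ to maximize $V^\pi(\theta)$ over $\theta\in\prod_m\mathcal C^t_m$ and decentralized $\pi$. If this set is empty, choose arbitrarily.
4. &emsp;Execute $\pi^t$ for one episode.
5. &emsp;For each agent, compute (2) and form $\mathcal C_m^{t+1}$ by (3).

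---

**Theorem 4.1.** *For a sufficiently large absolute constant $C$, let*
$$\Gamma_m=\frac{C\,HS^{3/2}O\,\iota}{\alpha}\sqrt{S^2B_m+SO}.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\Big(\sum_{t=1}^T(V^*-V^{\pi^t})^2\Big)^{1/2}\le H\sum_{m=1}^n|\overline{\mathsf{ch}}(m)|\,\Gamma_m .\tag{4}$$
*On the same event, for every $K\le T$,*
$$\mathrm{Regret}(K)\lesssim\frac{nk\,H^2S^{3/2}O\,\iota}{\alpha}\sqrt{K(S^2A^{d+1}+SO)}.$$

**Remark 4.1.** By (4), the number of episodes whose policy is not $\epsilon$-globally optimal scales as $A^{d+1}/(\alpha^2\epsilon^2)$ in $(A,\alpha,\epsilon)$. In these parameters, this also improves the guarantee for *local* optimality in Theorem 4.3 of [FM], which is at least of order $A^{d+3}/(\alpha^4\epsilon^3)$.

## 5 LEARNING DEC-POMDP WITH CENTRALIZED EXECUTION

**Algorithm Description:** We first suppose that $\theta^*$ has a known prior. In each episode, the learner samples a model from the posterior and runs its optimal policy on *substitute* observations. These have exactly the law of the sampled model, and they are coupled to agree with the real observations as often as possible. The minimax theorem then yields a learner that needs no prior. Details are in Appendix C.

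**Technical Insights:** When a local model is wrong, the real and substitute observations of that agent may differ. The actions still follow the law that the policy was designed for, so only that agent's reward is at risk.

**Theorem 5.1.** *Under centralized execution, there exists a learner such that, for every $\theta^*\in\Theta$,*
$$\mathbb E[\mathrm{Regret}(T)]\lesssim H^2\sqrt T\sum_{m=1}^n\Gamma_m\lesssim\frac{n\,H^3S^{3/2}O\,\iota}{\alpha}\sqrt{T(S^2A^{d+1}+SO)},$$
*where $\iota$ is evaluated at $\delta=1/T$.*

**Corollary 5.2.** *Under the hypotheses of Theorem 3.1(a), and up to factors polynomial in $S,O,H$ and $\iota$,*
$$\mathfrak R_{\rm dec}(T)\asymp\min\Big\{nT,\frac{nk}{\alpha}\sqrt{A^{d+1}T}\Big\},\qquad \mathfrak R_{\rm cen}(T)\asymp\min\Big\{nT,\frac n\alpha\sqrt{A^{d+1}T}\Big\}.$$

*Proof.* Combine Theorem 3.1, Theorem 4.1 with $\delta=1/T$, Theorem 5.1 and the trivial bound $nHT$. The factor $d+1$ is at most $\iota/\log2$. $\square$

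For $S=O=2$ and $H=\lceil12\log(k/\alpha)\rceil$, the remaining gap is polylogarithmic in $n$, $A^{d+1}$, $T$ and $1/\alpha$.

## 6 CONCLUSION AND DISCUSSION

**Conclusion and Summary:** We determined how the minimax regret of factored DEC-POMDPs depends on $n$, $k$, $A^{d+1}$, $\alpha$ and $T$. The in-degree controls the cost of learning a local model. The number of ancestors controls the additional cost of decentralized execution.

**Open Directions:** Our bounds do not match in $S$, $O$ or $H$. Like the algorithm of [FM], Algorithm 1 is not computationally efficient. The learner in Theorem 5.1 comes from a minimax argument, and an explicit version would be useful.

## REFERENCES

- [FM] Anonymous. Provable learning for DEC-POMDPs: Factored models and memoryless agents. Manuscript.
- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Antos, Szepesvári, Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. Machine Learning.
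- Arora (2026). Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363.
- Birk, Kol (1998). Informed-source coding-on-demand (ISCOD) over broadcast channels. INFOCOM.
- Blum, Kalai (1999). Universal portfolios with and without transaction costs. Machine Learning.
- Bubeck, Dekel, Koren, Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT.
- Chen, Bai, Mei (2022). Partially observable RL with B-stability. arXiv:2209.14990.
- Chen, Wang, Xiong, Mei, Bai (2023). Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.
- Dani, Hayes, Kakade (2008). Stochastic linear optimization under bandit feedback. COLT.
- Jaeger (2000). Observable operator models for discrete stochastic time series. Neural Computation.
- Jin, Kakade, Krishnamurthy, Liu (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. arXiv:2006.12484.
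- Jordan, Kamgarpour (2026). Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377.
- Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? arXiv:2204.08967.
- Liu, Zhang (2023). Partially observable multi-agent RL with (quasi-)efficiency: The blessing of information sharing. ICML.
- Osband, Van Roy (2014). Near-optimal reinforcement learning in factored MDPs. arXiv:1403.3741.
- Russo, Van Roy (2014). Learning to optimize via posterior sampling. Mathematics of Operations Research.
- Tang, Ye, Jain, Nayyar, Nuzzo (2023). Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107.
- Tian, Qian, Sra (2020). Towards minimax optimal reinforcement learning in factored Markov decision processes. arXiv:2006.13405.

# Appendix

## A PROOF OF THEOREM 3.1

Every agent has states and observations in $\{0,1\}$ and actions in $\{0,\dots,A-1\}$. An agent playing $a$ *sends* the bit $a\bmod2$. Unless stated otherwise, a state starts at $0$, stays unchanged, is observed exactly and earns no reward.

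### A.1 Noisy Locks

Fix $p\in(0,1/4]$ and set
$$L=1+\big\lceil4\log(1/(p\alpha^2))\big\rceil,\qquad \epsilon=\min\Big\{p,\ \frac{\sqrt{B/T}}{16\alpha}\Big\}.$$
A *lock* is an agent with $d$ parents, called its *helpers*. No helper is shared between locks. The lock has a password $w=(w_1,\dots,w_L)$ of inputs and evolves as follows.

- Initially, $s_1\sim\mathrm{Ber}(\epsilon)$.
- For $h\le L$, $o_h=s_h$ with probability $(1+\alpha)/2$. This emission has singular values $1$ and $\alpha$.
- For $h<L$, $s_{h+1}=s_h\mathbf 1\{u_h=w_h\}$.
- If $s_L\mathbf 1\{u_L=w_L\}=1$, then $s_{L+1}=1$. Otherwise $s_{L+1}\sim\mathrm{Ber}(p)$.

The lock is *open* if $s_{L+1}=1$. For lock $j$, let $\gamma_j(\pi)=\mathbb P^\pi(u_{1:L}=w\mid s_1=1)$. It is closed with probability $(1-p)(1-\epsilon\gamma_j(\pi))$.

**Lemma A.1.** *Consider a system whose only unknown parameters are independent, uniformly random passwords, each affecting only the transitions above. For every learner, even a centralized one, and every lock $j$,*
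$$\mathbb E\sum_{t=1}^T\big(1-\gamma_j(\pi^t)\big)\ge T/2.$$

*Proof.* Fix the other passwords, and write $\gamma(\pi,w)$ for $\gamma_j(\pi)$. This is the probability that $u_{1:L}=w$ in the system where the lock's state is frozen at $1$. That system does not depend on $w$, so $\sum_w\gamma(\pi,w)=1$.

Let $P_w$ be the law of the whole interaction. Let $P_0$ be its law when every indicator $\mathbf 1\{u_h=w_h\}$ of this lock is replaced by zero. The conditional law of an observation depends only on that agent's model and local history. Hence only this lock's observations at steps $2,\dots,L+1$ contribute to the chain rule for $\mathrm{KL}(P_0\|P_w)$.

Let $\phi_h$ be the probability under $P_w$, given the local history through step $h$, that $s_1=1$ and $u_{1:h}=w_{1:h}$. Put $\lambda=(1+\alpha)/(1-\alpha)$, so that $\lambda^2\le3/2$. Bayes' rule gives
$$\phi_h\le\epsilon\lambda^h\,\mathbf 1\{u_{1:h}=w_{1:h}\},\qquad \frac{\phi_h}{1-\phi_h}\le\frac43\epsilon\lambda^h .$$

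We use $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. For $1\le h<L$, the two means of $o_{h+1}$ are $(1-\alpha)/2$ and $(1-\alpha)/2+\alpha\phi_h$. This step contributes at most $5\alpha^2\phi_h^2$. The two means of $o_{L+1}$ are $p$ and $p+(1-p)\phi_L$. This step contributes at most $\phi_L^2/(p(1-\phi_L))$.

The average of $\mathbf 1\{u_{1:h}=w_{1:h}\}$ over $w$ is $B^{-h}$. Since $B\ge2$ and $(3/4)^{L-1}\le p\alpha^2$,
$$\mathbb E_w\mathrm{KL}(P_0\|P_w)\le T\epsilon^2\Big[5\alpha^2\sum_{h\ge1}\Big(\frac3{2B}\Big)^h+\frac4{3p}\Big(\frac3{2B}\Big)^L\Big]\le\frac{32\,T\alpha^2\epsilon^2}{B}\le\frac18 .$$
Pinsker's and Jensen's inequalities give $\mathbb E_w\mathrm{TV}(P_0,P_w)\le1/4$. Therefore
$$\mathbb E_w\mathbb E_{P_w}\Big[\frac1T\sum_t\gamma(\pi^t,w)\Big]\le B^{-L}+\frac14\le\frac12.\qquad\square$$

### A.2 Proof for Part (b)

Take $p=1/4$, so that $L+1\le12\log(1/\alpha)\le H$. Use $\lfloor n/(d+1)\rfloor$ disjoint locks with their helpers, and leave the remaining agents isolated. Each lock earns reward $o_{L+1}$. Playing all passwords is a decentralized policy, and its value exceeds that of any centralized $\pi$ by $\frac34\epsilon\sum_j(1-\gamma_j(\pi))$. By Lemma A.1, the expected regret is at least $\frac38\lfloor n/(d+1)\rfloor\epsilon T$. $\square$

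### A.3 Proof for Part (a)

Let $N$ and $J$ be the largest powers of two not exceeding $k/8$ and $k/(2(d+2))$, respectively. Both are at least $2$. Set
$$p=\frac1{4J},\qquad h_1=L+2+\log_2N,\qquad h_2=h_1+1+\log_2J+\log_2N .$$
Then $h_2+1\le6+9\log(k/\alpha)\le H$.

An XOR or OR *gate* is an agent with two parents whose next state is the XOR or OR of the bits they send. Take a complete binary tree with leaves $1,\dots,N$. A *block* consists of the following agents.

1. **Sources.** Each leaf $i$ has an agent $U_i$. At step $L+1$, its state becomes a fresh uniform bit $X_i$.
2. **Encoders.** Each internal node $v$ has an XOR gate $U_v$, fed by the $U$-agents at the two children of $v$.
3. **Relays.** There are $J$ locks with their helpers. One helper of each lock has parent $U_{\rm root}$, and its next state is the bit sent by $U_{\rm root}$. At step $h_1$, the lock's next state is the AND of its state and the bit sent by this helper.
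4. **Merge tree.** A complete binary tree of $J-1$ OR gates has the locks as leaves. Its root is called $W_{\rm root}$.
5. **Decoders.** Each non-root node $v$, with tree parent $v'$ and sibling $v''$, has an XOR gate $W_v$ fed by $W_{v'}$ and $U_{v''}$.

The only parent of source $U_i$ is $W_i$. At step $h_2+1$, the state of $U_i$ is $1$ exactly when $W_i$ sent $X_i$ at step $h_2$. The source earns its observation at that step as reward.

A block has at most $4N+(d+2)J\le k$ agents and in-degree at most $d$. The instance consists of $\lfloor n/k\rfloor$ disjoint blocks, with any remaining agents isolated.

**Lemma A.2.** *In each block, the expected reward of a decentralized policy $\pi$ is below the optimum by at least $\frac{N\epsilon}4\sum_{j=1}^J(1-\gamma_j(\pi))$.*

*Proof.* Through step $L$, the sources, encoders and helpers behave deterministically. The locks are therefore independent, and all are closed with probability
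$$Q(\pi)=(1-p)^J\prod_j\big(1-\epsilon\gamma_j(\pi)\big).$$

Condition on all locks being closed and on everything through step $L$. The bits $X_i$ remain independent and uniform. Fix a leaf $i$, and consider the following set of agents:

- all locks and OR gates;
- the agents $W_v$ with $v$ on the path from the root to $i$;
- the agents $U_v$ with $v$ off this path.

Closed locks stay at $0$. Sources keep their bits through step $h_2$. Every gate in the set has both parents in the set. By induction on time, the histories of these agents through step $h_2$ are functions of $(X_{i'})_{i'\ne i}$. Thus $W_i$ sends $X_i$ with probability exactly $1/2$. It follows that the block's value is at most $N-NQ(\pi)/2$.

Now let the locks and helpers play the passwords during steps $1,\dots,L$. At all other times, and for all other agents, let the action be the current observation. At step $h_1$, each designated helper sends $Y=\bigoplus_iX_i$. If some lock is open, the merge tree delivers $Y$. At step $h_2$, each $W_i$ then sends
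$$Y\oplus\bigoplus_{i'\ne i}X_{i'}=X_i .$$
This policy has value $N-\frac N2(1-p)^J(1-\epsilon)^J$. Hence the gap of $\pi$ is at least
$$\frac N2(1-p)^J\Big[\prod_j(1-\epsilon\gamma_j)-(1-\epsilon)^J\Big]\ge\frac N2(1-p)^J(1-\epsilon)^{J-1}\,\epsilon\sum_j(1-\gamma_j).$$
Finally, $(1-p)^J(1-\epsilon)^{J-1}\ge9/16$, because $\epsilon\le p=1/(4J)$. $\square$

By Lemmas A.1 and A.2 and the bound $N>k/16$, the expected regret is at least
$$\Big\lfloor\frac nk\Big\rfloor\frac{NJ\epsilon T}{8}\ge\frac{nJ\epsilon T}{256}=\frac n{256}\min\Big\{\frac T4,\ \frac{J\sqrt{BT}}{16\alpha}\Big\}.$$
Since $J>k/(4(d+2))$, this proves part (a). $\square$

## B SUPPLEMENTARY DETAILS FOR SECTION 4

### B.1 Preliminary Lemmas

**Lemma B.1.** *For any filtration, each of the following holds with probability at least $1-e^{-\iota}$.*

*(i) If $\zeta_j$ are vector martingale differences with $\|\zeta_j\|\le R$, and $g_j$ are predictable vectors, then for all $t$,*
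$$\sum_{j\le t}\big(2\langle g_j,\zeta_j\rangle-\|g_j\|^2\big)\le2R^2\iota .$$

*(ii) If $X_j\in[0,R]$ is a finite adapted sequence, then $\sum_j\mathbb E[X_j\mid\text{past}]\le2\sum_jX_j+2R\iota$.*

*Proof.* For (i), divide the sum by $2R^2$ and exponentiate. The result is a supermartingale by Hoeffding's lemma. For (ii), the bound $e^{-x}\le1-x/2$ on $[0,1]$ shows that $\exp\sum_j(\mathbb E[X_j\mid\text{past}]/(2R)-X_j/R)$ is a supermartingale. Apply Ville's inequality in both cases. $\square$

Define the error caused by replacing one local model:
$$\Delta_m(\pi,\theta_m)=\mathrm{TV}\big(\mathbb P^\pi_{(\theta_m,\theta^*_{-m})},\ \mathbb P^\pi_{\theta^*}\big).$$

**Lemma B.2.** *For every decentralized $\pi$ and every $\theta$,*
$$|V^\pi(\theta)-V^\pi|\le H\sum_m|\overline{\mathsf{ch}}(m)|\,\Delta_m(\pi,\theta_m).$$

*Proof.* The probability of a joint trajectory is the product of the local likelihoods. Let $Z_m$ be the ratio of agent $m$'s likelihood under $\theta_m$ to that under $\theta_m^*$. With expectations under $\mathbb P_{\theta^*}^\pi$, we have $\Delta_m=\mathbb E(1-Z_m)_+$.

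The set $I=\overline{\mathsf{an}}(i)$ is closed under taking parents. Since $\pi$ is decentralized, its agents form a factored system on their own. The distance between their laws under $\theta$ and $\theta^*$ is
$$\mathbb E\Big(1-\prod_{m\in I}Z_m\Big)_+\le\mathbb E\Big(1-\prod_{m\in I}\min\{1,Z_m\}\Big)\le\sum_{m\in I}\Delta_m .$$
Agent $i$'s total reward lies in $[0,H]$. Multiply by $H$ and sum over $i$. $\square$

### B.2 Analysis of One Agent

In this subsection the learner is arbitrary and may use centralized policies. Fix $\theta^*\in\Theta$ and an agent $m$, and drop the index $m$.

Let $\mathcal F_t$ contain all randomness of earlier episodes and the learner's random choices for episode $t$. Let $\omega^t$ collect the independent uniform variables that generate the other agents' initial states, transitions and emissions in episode $t$. For $0\le h\le H+1$, put
$$\mathcal G_{t,h}=\sigma(\mathcal F_t,\ \omega^t,\ o^t_{1:h-1}).$$
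These form a filtration in lexicographic order.

Given $\mathcal F_t$ and $\omega^t$, the other agents' observations through step $h$ are functions of $o^t_{1:h-1}$. Our agent is then a single POMDP driven by a deterministic controller, and the map $o\mapsto u_h^t(o)$ is $\mathcal G_{t,h}$-measurable. Write $v_h=M^*_{h-1}\cdots M^*_0$ along the local history, with $v_0=1$. Given $\mathcal G_{t,h}$, the state has law $b_h=v_h/\|v_h\|_1$ and the observation has law $q_{t,h}=\mathbb O_h^*b_h$.

For a cell $c=(h,o,u)$, let $y_{t,c}=\mathbb E[x_{t,c}\mid\mathcal G_{t,h}]$. For a local model $\theta$, let $K_h=(\mathbb O_h^\theta)^\dagger\mathbb O^*_h$. When $c$ is active,
$$y_{t,c}=\big(\mathbb O_h^*b_h,\ \mathbb O^*_{h+1}M_h^*(o,u)b_h\big),\qquad \Psi_c^\theta y_{t,c}=\big(M^\theta_h(o,u)K_h-K_{h+1}M^*_h(o,u)\big)b_h .\tag{5}$$
We will use four facts.

- $\Psi_c^{\theta^*}y_{t,c}=0$, since $K_h=I$ for the true model.
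- For fixed $c$, all $y_{t,c}$ lie in one subspace $\mathcal V_c$ of dimension at most $S$.
- The vectors $x_{t,c},y_{t,c},z_{t,c}$ are nonnegative and have squared norm at most $2$. Hence $\|x_{t,c}-y_{t,c}\|\le2$.
- For $\theta\in\Theta_m$, $\|\Psi_c^\theta\|_F^2\le\kappa^2:=2S/\alpha^2$, since $\|M_h^\theta\|_F^2\le S$. In this notation $\beta=4\kappa^2\iota$.

Define $\rho_t(\theta)=\sum_c\|\Psi^\theta_cy_{t,c}\|_1$.

**Lemma B.3.** *For every $\mathcal F_t$-measurable $\theta\in\Theta_m$, we have $\Delta_m(\pi^t,\theta)\le\mathbb E[\rho_t(\theta)\mid\mathcal F_t]$.*

*Proof.* Condition on $\mathcal F_t$ and $\omega^t$. Under both models, the joint trajectory is the same function of $o_{1:H}$. Since $K_0=K_{H+1}=1$, the difference between the two probabilities of $o_{1:H}$ telescopes:
$$M^\theta_H\cdots M^\theta_0-M^*_H\cdots M_0^*=\sum_{h=0}^HM^\theta_H\cdots M^\theta_{h+1}\big(M_h^\theta K_h-K_{h+1}M_h^*\big)v_h .$$
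For fixed $o_{1:h}$ and state $s$, the numbers $M_H^\theta\cdots M^\theta_{h+1}\mathbf e_s$ form a probability distribution over $o_{h+1:H}$. The $\ell_1$ distance between the two conditional laws is therefore at most
$$\sum_{h=0}^H\sum_{o_{1:h}}\big\|(M_h^\theta K_h-K_{h+1}M_h^*)v_h\big\|_1=\mathbb E[\rho_t(\theta)\mid\mathcal F_t,\omega^t].$$
The equality uses (5) and the fact that $\|v_h\|_1$ is the true probability of $o_{1:h-1}$. Average over $\omega^t$ and use convexity of total variation. $\square$

Let $D=H(S^2B_m+SO)$, $\eta_{t,h}=\|\hat q_{t,h}-q_{t,h}\|_1$, and $\mathcal E_c=\sum_{t\le T}\|z_{t,c}-y_{t,c}\|^2$.

**Lemma B.4.** *We have $\mathbb E\sum_{t,h}\eta_{t,h}^2\le4D\iota$. Moreover, with probability at least $1-2e^{-\iota}$, $\sum_c\mathcal E_c\lesssim OD\iota$.*

*Proof.* Let $\ell(\theta)$ be the likelihood of the local data from all $T$ episodes, and let $\hat\ell$ be its average under the uniform prior. The function $\ell$ is a polynomial of degree $2HT$ with nonnegative coefficients. The parameter space has dimension at most $D$.

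Take $\lambda=1/(2HT+1)$. As $\theta$ varies, the models $(1-\lambda)\theta^*+\lambda\theta$ form a set of prior mass at least $\lambda^D$. Each has likelihood at least $(1-\lambda)^{2HT}\ell(\theta^*)\ge\ell(\theta^*)/e$. Hence
$$\sum_{t,h}\log\frac{q_{t,h}(o_h^t)}{\hat q_{t,h}(o^t_h)}=\log\frac{\ell(\theta^*)}{\hat\ell}\le1+D\log(2HT+1)\le2D\iota .$$
Taking expectations and applying Pinsker's inequality proves the first claim.

Next, $\sum_o\sqrt{q_{t,h}(o)\hat q_{t,h}(o)}\le\exp(-\eta_{t,h}^2/8)$. Iterated conditioning gives
$$\mathbb E\Big[\exp\Big(\frac18\sum_{t,h}\eta_{t,h}^2\Big)\sqrt{\hat\ell/\ell(\theta^*)}\Big]\le1 .$$
By Markov's inequality, $\sum_{t,h}\eta_{t,h}^2\le16D\iota$ with probability at least $1-e^{-\iota}$.

Let $\eta^o_{t,h+1}$ be the value of $\eta_{t,h+1}$ when $o_h^t=o$, or zero if $q_{t,h}(o)=0$. For an active cell $c=(h,o,u)$,
$$\|z_{t,c}-y_{t,c}\|^2\le\eta_{t,h}^2+\big(\eta_{t,h}+q_{t,h}(o)\eta^o_{t,h+1}\big)^2\le3\eta_{t,h}^2+2q_{t,h}(o)(\eta^o_{t,h+1})^2 .$$
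Exactly one cell is active for each $(h,o)$, so
$$\sum_c\mathcal E_c\le\sum_{t,h}\Big(3O\eta_{t,h}^2+2\,\mathbb E[\eta_{t,h+1}^2\mid\mathcal G_{t,h}]\Big).$$
Lemma B.1(ii), with $R=4$, bounds the sum of conditional expectations by $32D\iota+8\iota$. $\square$

The next lemma is the main step. It requires no union bound over models.

**Lemma B.5.** *Fix a cell $c$. With probability at least $1-2e^{-\iota}$, both statements below hold.*

*(i) $\mathcal L_{t,c}(\Psi_c^{\theta^*})\le\beta$ for all $t\le T$.*

*(ii) Every sequence of matrices with $\|\Psi_t\|_F\le\kappa$ and $\mathcal L_{t,c}(\Psi_t)\le\beta$ satisfies*
$$\sum_{t\le T}\|\Psi_ty_{t,c}\|^2\lesssim\kappa^2S\iota\,(S\iota+\mathcal E_c).$$

*Proof.* Drop the index $c$ and use the filtration $(\mathcal G_{t,h})_t$, where $h$ is the step of the cell. The vectors $z_t$ are predictable, and $\xi_t=x_t-y_t$ are martingale differences. Expanding the square gives
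$$\mathcal L_t(\Psi)=\sum_{j<t}\big(2\langle\Psi z_j,\Psi x_j\rangle-\|\Psi z_j\|^2\big).$$
Since $\Psi^{\theta^*}y_j=0$, Lemma B.1(i) with $R^2=2\kappa^2$ proves (i).

*Step 1: the noise.* Define
$$\Xi_t=\sum_{j\le t}\xi_jz_j^\top,\qquad\Lambda_t=I+\sum_{j\le t}z_jz_j^\top,\qquad Q_t=\|\Xi_t\Lambda_t^{-1/2}\|_F^2 .$$
The Sherman–Morrison formula gives $\Lambda_{t-1}^{-1}-\Lambda_t^{-1}\succeq\Lambda_t^{-1}z_tz_t^\top\Lambda_t^{-1}$. With the predictable vector $g_t=\Xi_{t-1}\Lambda_t^{-1}z_t$, it follows that
$$Q_t\le Q_{t-1}+2\langle g_t,\xi_t\rangle-\|g_t\|^2+4z_t^\top\Lambda_t^{-1}z_t .$$
Also, $z_t^\top\Lambda_t^{-1}z_t=1-\det\Lambda_{t-1}/\det\Lambda_t$, so these terms sum to at most $\log\det\Lambda_T$.

Apply Hadamard's inequality in an orthonormal basis adapted to $\mathcal V_c\oplus\mathcal V_c^\perp$. Since $y_t\in\mathcal V_c$,
$$\log\det\Lambda_T\le S\log(1+2T)+\sum_t\mathrm{dist}(z_t,\mathcal V_c)^2\le S\iota+\mathcal E_c .$$
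By Lemma B.1(i), with probability at least $1-e^{-\iota}$,
$$Q_t\le8\iota+4S\iota+4\mathcal E_c\qquad\text{for all }t\le T.\tag{6}$$

*Step 2: past errors.* Suppose $\|\Psi\|_F\le\kappa$ and $\mathcal L_t(\Psi)\le\beta$. Put $Y=\sum_{j<t}\|\Psi y_j\|^2$. Substituting $x_j=y_j+\xi_j$ gives
$$\mathcal L_t(\Psi)=Y-\sum_{j<t}\|\Psi(z_j-y_j)\|^2+2\big\langle\Psi\,\Xi_{t-1}\Lambda_{t-1}^{-1/2},\ \Psi\Lambda_{t-1}^{1/2}\big\rangle_F .$$
The middle sum is at most $\kappa^2\mathcal E_c$. The last term has absolute value at most $4\kappa^2Q_{t-1}+\frac14\|\Psi\Lambda_{t-1}^{1/2}\|_F^2$, and
$$\|\Psi\Lambda_{t-1}^{1/2}\|_F^2=\|\Psi\|_F^2+\sum_{j<t}\|\Psi z_j\|^2\le\kappa^2+2Y+2\kappa^2\mathcal E_c .$$
Rearranging and using (6),
$$Y\le2\beta+\kappa^2\big(\tfrac12+3\mathcal E_c+8Q_{t-1}\big)\lesssim\kappa^2(S\iota+\mathcal E_c).\tag{7}$$

*Step 3: current errors.* Let $\Sigma_t=2I+\sum_{j<t}y_jy_j^\top$. By (7),
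$$\|\Psi_ty_t\|^2\le\|\Psi_t\Sigma_t^{1/2}\|_F^2\;y_t^\top\Sigma_t^{-1}y_t\lesssim\kappa^2(S\iota+\mathcal E_c)\;y_t^\top\Sigma_t^{-1}y_t .$$
Each $y_t^\top\Sigma_t^{-1}y_t$ is at most $1$, and $a\le2\log(1+a)$ on $[0,1]$. Therefore
$$\sum_ty_t^\top\Sigma_t^{-1}y_t\le2\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le2S\log(1+T),$$
where the last step uses $\dim\mathcal V_c\le S$. This proves (ii). $\square$

**Proposition B.6.** *Let $\theta_m^t\in\Theta_m$ be any $\mathcal F_t$-measurable models. With probability at least $1-\delta/n$, we have $\theta_m^*\in\mathcal C_m^t$ for all $t\le T$, and*
$$\sum_{t\le T}\mathbf 1\{\theta_m^t\in\mathcal C_m^t\}\,\Delta_m(\pi^t,\theta^t_m)^2\le\Gamma_m^2 .$$

*Proof.* There are at most $2HOB_m$ cells. Assume the event of Lemma B.4 and the events of Lemma B.5 for all cells. The first claim follows from Lemma B.5(i).

Let $\chi_t=\mathbf 1\{\theta_m^t\in\mathcal C^t_m\}$ and $X_t=\chi_t\,\rho_t(\theta^t_m)^2$. At most $2HO$ cells are active in an episode, and each $\Psi_c$ has at most $S$ rows. By Cauchy–Schwarz,
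$$X_t\le2HOS\sum_c\big\|\chi_t\Psi_c^{\theta_m^t}y_{t,c}\big\|^2\le8H^2O^2S\kappa^2 .$$
Apply Lemma B.5(ii) to the matrices $\chi_t\Psi_c^{\theta^t_m}$, sum over cells, and use Lemma B.4:
$$\sum_tX_t\lesssim HOS\cdot\kappa^2S\iota\,(HOB_mS\iota+OD\iota)\lesssim HS^2O^2\kappa^2D\iota^2 .$$
By Lemma B.3 and Jensen's inequality, $\chi_t\Delta_m(\pi^t,\theta^t_m)^2\le\mathbb E[X_t\mid\mathcal F_t]$. Lemma B.1(ii) bounds the sum of these expectations by
$$2\sum_tX_t+16H^2O^2S\kappa^2\iota,$$
which is at most $\Gamma_m^2$ when $C$ is large enough. The total failure probability is at most $(4HOB_m+3)e^{-\iota}\le\delta/n$. $\square$

### B.3 Proof for Theorem 4.1

With probability at least $1-\delta$, Proposition B.6 holds for every agent. On this event, $\theta^*$ is always feasible in Line 3. Optimism and Lemma B.2 give
$$0\le V^*-V^{\pi^t}\le V^{\pi^t}(\theta^t)-V^{\pi^t}\le H\sum_m|\overline{\mathsf{ch}}(m)|\,\Delta_m(\pi^t,\theta_m^t).$$
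Since $\theta_m^t\in\mathcal C_m^t$, Minkowski's inequality and Proposition B.6 yield (4). The regret bound follows from Cauchy–Schwarz and $\sum_m|\overline{\mathsf{ch}}(m)|\le nk$. $\square$

## C SUPPLEMENTARY DETAILS FOR SECTION 5

### C.1 Complete Algorithm for a Given Prior

Fix a finitely supported prior on $\Theta$. Let $\mathcal D_t$ contain the observations and the learner's random seeds from episodes before $t$. In episode $t$, draw $\theta^t$ from the posterior given $\mathcal D_t$, and let $\tilde\pi^t$ be an optimal centralized policy for $\theta^t$.

Process the pairs $(h,m)$ in lexicographic order. Let $\mathcal H_{h,m}$ contain $\mathcal D_t$, $\theta^t$, and the real observations and seeds at all earlier pairs. Define two laws.

- $\bar q$ is the Bayesian conditional law of $o_{h,m}$ given $\mathcal H_{h,m}$.
- $\tilde q$ is the law of agent $m$'s next observation under $\theta^t_m$, given its earlier substitute observations and its inputs.

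Using a fresh seed, draw the substitute observation $\tilde o_{h,m}$ from a maximal coupling of $\bar q$ and $\tilde q$, conditional on the first coordinate being $o_{h,m}$. After processing all agents at step $h$, play the action that $\tilde\pi^t$ assigns to the substitute history. Conditional laws on events of probability zero are chosen arbitrarily.

Once $\theta^t$ and the episode's seeds are fixed, this procedure is a deterministic centralized policy $\pi^t$. Appendix B.2 therefore applies to it. The sets $\mathcal C_m^t$ and the forecaster $\hat q$ are used only in the analysis, with $\delta=1/T$.

### C.2 Proof for Theorem 5.1

**Lemma C.1.** *The Bayesian expected regret of this learner is $\lesssim H^2\sqrt T\sum_m\Gamma_m$.*

*Proof.* Given $\mathcal H_{h,m}$, the substitute observation has law $\tilde q$. Hence, given $\mathcal D_t$ and $\theta^t$, the substitute trajectory has law $\mathbb P_{\theta^t}^{\tilde\pi^t}$. Its expected reward is
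$$\mathbb E\max_\pi V^\pi(\theta^t)=\mathbb E\max_\pi V^\pi(\theta^*),$$
because $\theta^t$ and $\theta^*$ have the same law. The expected regret of episode $t$ is thus at most
$$H\sum_m\mathbb P\big(\tilde o_{1:H,m}\ne o_{1:H,m}\big).\tag{8}$$

Fix $m$. Let $q=q_{t,h}$ and $q'$ be the laws of $o_{h,m}$ under $\theta^*_m$ and $\theta_m^t$, given the real local history. If agent $m$ has no disagreement before step $h$, then $\tilde q=q'$. So its first disagreement occurs at step $h$ with probability at most
$$\mathbb E\,\mathrm{TV}(\bar q,q)+\mathbb E\,\mathrm{TV}(q,q').$$

For the first term, note that $\mathcal H_{h,m}\subseteq\mathcal G_{t,h}$ for each fixed $\theta^*$. Hence $\bar q=\mathbb E[q\mid\mathcal H_{h,m}]$. The forecast $\hat q_{t,h}$ is $\mathcal H_{h,m}$-measurable, so Jensen's inequality gives $\mathbb E\|\bar q-\hat q_{t,h}\|_1\le\mathbb E\eta_{t,h}$. By the triangle inequality, $\mathbb E\,\mathrm{TV}(\bar q,q)\le\mathbb E\eta_{t,h}$.

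For the second term, any two laws $P,Q$ of a pair $(X,Y)$ satisfy
$$\mathbb E_P\,\mathrm{TV}(P_{Y|X},Q_{Y|X})\le\mathrm{TV}(P,Q)+\mathrm{TV}(P_X,Q_X)\le2\,\mathrm{TV}(P,Q).$$
Let $X$ be all observations before step $h$ and let $Y=o_{h,m}$. This gives $\mathbb E\,\mathrm{TV}(q,q')\le2\,\mathbb E\Delta_m(\pi^t,\theta_m^t)$.

It remains to sum over $t$ and $h$. Lemma B.4 gives
$$\sum_{t,h}\mathbb E\eta_{t,h}\le\sqrt{4HTD\iota}\lesssim\Gamma_m\sqrt T .$$
The set $\mathcal C_m^t$ is $\mathcal D_t$-measurable, and $\theta^t$ and $\theta^*$ have the same law given $\mathcal D_t$. Therefore
$$\mathbb P(\theta_m^t\notin\mathcal C_m^t)=\mathbb P(\theta_m^*\notin\mathcal C_m^t)\le1/T .$$
Since $\Delta_m\le1$, Proposition B.6 and Cauchy–Schwarz give $\sum_t\mathbb E\Delta_m(\pi^t,\theta^t_m)\le\Gamma_m\sqrt T+2$. Substituting these bounds into (8) proves the lemma. $\square$

**Proof for Theorem 5.1** For fixed $T$ there are finitely many deterministic learners, and every learner is a mixture of them. By Lemma C.1 and von Neumann's minimax theorem, for each finite subset of $\Theta$ some mixture satisfies the claimed bound on every model in that subset.

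For each model, the mixtures that satisfy the bound form a closed subset of a compact simplex. These closed sets have the finite intersection property. Hence one mixture satisfies the bound on all of $\Theta$. $\square$
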